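# The Term-Width Theorem: Tractable Summation Beyond Decomposability

Claude

*Autonomous unpublished manuscript*

## Abstract

The sum-product theorem of Friesen and Domingos states that a circuit over a commutative semiring can be summed efficiently if no product has two factors that share a variable. We show that this is the first case of a more general theorem. Each term in the expansion of a circuit defines a graph, and the circuit is decomposable exactly when all of these graphs are trees. We prove that summation takes polynomial time, in every commutative semiring, whenever the graphs have bounded treewidth. Factors may share arbitrarily many variables, each of the exponentially many terms may need its own tree decomposition, and no decomposition is supplied. The exponent in the running time is optimal up to a constant factor for programs that only add and multiply. Unless P = NP, the theorem extends to no other minor-closed class of graphs. As an application, we multiply circuits none of which is structured.

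## 1. Introduction

Satisfiability, constraint optimization and probabilistic inference all ask for the sum of a function over a semiring. Friesen & Domingos (2016) showed that, for a function given as a circuit of sums and products, one condition makes all of these problems easy. The condition is decomposability: the factors of each product must have disjoint scopes. It is easily lost. Multiplying a model by a constraint, by a second model, or by itself gives a product whose factors share every variable.

Later work recovered tractability for particular products. Two circuits can be multiplied if they split their scopes in the same way (Pipatsrisawat & Darwiche, 2008; Vergari et al., 2021), and this holds over any semiring (Wang et al., 2024). Zhang et al. (2025) allow different splits, but one of the circuits must still follow a single fixed tree over the variables.

This paper gives a condition that applies to arbitrary circuits and needs no common structure. We associate a graph with each term of a circuit and call the largest treewidth of these graphs the *term width*. Decomposability is term width at most one. We show that a circuit of term width $w$ can be converted to a decomposable one, and summed, in time $2^{O(w^3)}N^{O(w)}$, where $N$ is the input size. If addition is idempotent, the time is $N^{O(w)}$.

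We then prove two limits. Programs that only add and multiply need $N^{w-1-o(1)}$ operations, and summation is NP-hard for every minor-closed class of term graphs with unbounded treewidth. Finally, we bound the term width of graphical models and of several kinds of circuit products, including one whose tractability was conjectured by Zhang et al. (2025).

## 2. The term-width theorem

Fix a commutative semiring $(R,\oplus,\otimes,0,1)$ and variables $\mathbf X=(X_1,\dots,X_n)$ with finite nonempty domains of size at most $d$. A *sum-product function* (SPF) $S$ is a rooted directed acyclic graph whose leaves are constants or univariate functions and whose other nodes are sums or products. Fan-in is arbitrary, parallel edges are allowed, and the edges leaving each node are ordered.

The *scope* of a node is the set of variables below it, and the root has scope $\mathbf X$. An SPF is *decomposable* if the children of each product have disjoint scopes, and *complete* if the children of each sum have equal scopes. We write $|S|$ for the number of edges and put $N=|S|+d+1$. Semiring operations and leaf evaluations have unit cost.

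**Definition 1.** A *rule* is a leaf, a product node, or a sum node together with one of its outgoing edges. The node is the *head* of the rule. The *slots* of the rule are, respectively, no edges, all outgoing edges, and the chosen edge.

A *term of a node $v$* is an ordered tree whose vertices are labeled by rules. Its root has head $v$, and each vertex has one child for each slot, whose head is the node that the slot points to. A *term of $S$* is a term of its root. A *context from $v$ to $v'$* is a term of $v$ from which the subtree at a non-root vertex with head $v'$ has been removed, leaving a hole.

Terms are also known as proof trees or parse trees. A node may occur many times in one term, so a term can be exponentially larger than $S$. Writing $\phi_u$ for the function at a leaf $u$, distributivity gives

$$S(\mathbf x)=\bigoplus_{\text{terms }T}\ \bigotimes_{\text{leaves }u\text{ of }T}\phi_u(\mathbf x).\tag{1}$$

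**Definition 2.** The *degree* $\delta(v)\in\mathbb N^n$ of a node is zero at a constant and the $i$th unit vector at a leaf on $X_i$. At a product it is the sum of the children's degrees, and at a sum it is their coordinatewise maximum. The *excess* of a rule is the degree of its head minus the total degree of the nodes its slots point to.

Excesses are non-negative. Let $e(u)$ be the excess of the rule at a vertex $u$. By telescoping,

$$\sum_{u\in P}e(u)=\begin{cases}\delta(v)&\text{if $P$ is a term of $v$,}\\ \delta(v)-\delta(v')&\text{if $P$ is a context from $v$ to $v'$.}\end{cases}\tag{2}$$

**Definition 3.** The *term graph* $G_T$ of a term $T$ of $S$ consists of the tree $T$, one vertex for each variable, and an edge between $u\in T$ and $X_i$ whenever $e(u)_i>0$. The *term width* of $S$ is the largest treewidth of its term graphs.

Thus each univariate leaf is joined to its variable, and each sum is joined to the variables in which its chosen child falls short of the maximum degree. In a decomposable SPF, the latter are the variables missing from the child's scope. If the children of every sum have equal degrees, only leaves are joined to variables. By (2), every term graph is connected.

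**Proposition 1.** *An SPF is decomposable if and only if its term width is at most one.*

*Proof.* If $S$ is decomposable, its root has degree $(1,\dots,1)$. By (2), each variable then has exactly one neighbor in $G_T$, so $G_T$ is a tree. Otherwise some product has two factors that share a variable $X_i$. Some term contains this product and a leaf on $X_i$ below each of the two factors, and its graph has a cycle. ∎

**Theorem 1 (Term-width theorem).** *Given an integer $w\ge1$ and an SPF $S$ of term width at most $w$ over any commutative semiring, one can construct a complete, decomposable SPF that computes the same function, and compute $\bigoplus_{\mathbf x}S(\mathbf x)$, in time $2^{O(w^3)}N^{O(w)}$. If $\oplus$ is idempotent, time $N^{O(w)}$ suffices.*

The proof is in Section 3, and the remaining proofs are in the Appendix. For $w=1$ no conversion is needed, and the algorithm of Friesen & Domingos (2016) is faster than ours. Section 4 shows that its linear operation count cannot be kept as $w$ grows.

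Apart from the multiplication results above, the closest work we know is that of Chiang & Riley (2020), who sum over all factor graphs generated by a graph grammar. There the grammar supplies a tree decomposition of each graph. Here such a grammar has to be found, and it must generate each term exactly once. Bounding the treewidth of the individual runs of a machine is an idea of Madhusudan & Parlato (2011), who used it to decide emptiness of automata with auxiliary storage.

Some tractable classes rest on other principles, and we do not claim to contain them. They include Boolean circuits whose own graph has bounded treewidth (Amarilli et al., 2020), branching programs that repeat few variables on each path (Savický, 1998), and classes defined through supports or cancellation (Wang et al., 2024; Broadrick et al., 2025).

## 3. Inference in SPFs of bounded term width

We split all term graphs recursively along small separators and share subproblems between terms. This raises two difficulties. A part of a term must have a short description that determines which variables it contains. Also, a term has many decompositions, and only one of them may be counted.

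For the first difficulty we use contexts, as in the depth reduction of Valiant et al. (1983). For the second we use the separator recursion of Robertson & Seymour (1995), made canonical by extremal minimum cuts in the spirit of Lokshtanov et al. (2017). Zou et al. (2026) also use canonical decompositions to avoid overcounting, when counting labeled graphs. Our encoding of cuts by matroids follows Kratsch & Wahlström (2020).

For a vertex set $U$, let $\partial U$ be the set of its neighbors outside $U$. We order the vertices of $G_T$ by listing $T$ in preorder and then the variables by index.

### 3.1 Describing parts of terms

A *marked term* is a pair $(T,M)$ with $M\subseteq V(G_T)$. Let $\overline M$ consist of the root of $T$, the vertices of $M$ in $T$, and their pairwise least common ancestors. This set is closed under least common ancestors.

**Definition 4.** The *sketch* of $(T,M)$ records:

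1. the variables in $M$;
2. the tree on $\overline M$ given by ancestry, the rule at each of its vertices, and which of these vertices are in $M$;
3. for each edge of that tree, from $u$ down to $u'$, the slot of $u$ below which $u'$ lies, and whether $u'$ is a child of $u$ in $T$.

The *pieces* of $(T,M)$ are the components of $T-\overline M$. The *quotient graph* is $G_T$ with each piece contracted to one vertex.

**Lemma 1.**

*(a) Each piece is a term of some $v$ or a context from some $v$ to some $v'$, and the sketch determines these nodes. The marked terms with a given sketch correspond bijectively to the independent choices of such a term or context for every piece.*

*(b) The sketch determines the quotient graph and the sketch of $(T,M')$ for each $M'\subseteq M$. It also determines the relative order of the variables, the vertices of $\overline M$, and the first vertices of the pieces.*

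*(c) If $D$ is a component of $G_T-M$, then $(T,M)$ and $(T,\partial D)$ have the same pieces inside $D$.*

*(d) For $k\ge1$, all sketches with $|M|\le k$ can be listed, with their quotient graphs, in time $N^{O(k)}$.*

### 3.2 Choosing separators

In this subsection $G$ is any graph of treewidth at most $w$ with ordered vertices. Put $K=3w+4$. A *region* is a nonempty connected vertex set $C$ with $|\partial C|\le K$. A subset $Z\subseteq C$ is *admissible* if $1\le|Z|\le w+1$ and every component of $C\setminus Z$ is a region.

Let $U$ and $M$ be disjoint vertex sets with $\partial U\subseteq M$. A *coloring* of $(U,M)$ is a map $f:U\cup M\to\{-1,0,1\}$ such that no edge with an end in $U$ joins the colors $-1$ and $1$. Let $z(f)$ be the number of zeros of $f$ in $U$, and let $f_M$ be its restriction to $M$. For $c,g\in\{-1,0,1\}^M$, write $g\sqsubseteq c$ if $g$ is obtained from $c$ by changing some entries to zero. The number of changed entries is $|c-g|$.

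**Definition 5.** The *type* of $(U,M)$ is the function on $\{-1,0,1\}^M$ given by

$$\tau_{U,M}(c)=\min\bigl\{z(f)+2|c-f_M| \ :\ f\text{ is a coloring of }(U,M),\ f_M\sqsubseteq c\bigr\}.$$

So $\tau_{U,M}(c)$ is the cost of separating the two signs of $c$, when deleting a vertex costs one in $U$ and two in $M$.

**Definition 6.** Let $C$ be a region and $W=\partial C$. If $|W|<K$, then $\operatorname{sel}(C)$ consists of the first vertex of $C$.

If $|W|=K$, call $c\in\{-1,0,1\}^W$ *balanced* if it takes each nonzero value at most $2w+2$ times. Let $c^*$ be the lexicographically first balanced vector that minimizes $|c^{-1}(0)|+\tau_{C,W}(c)$. Let $f^*$ be the pointwise maximum of all colorings that attain $\tau_{C,W}(c^*)$. Then $\operatorname{sel}(C)$ is the set of zeros of $f^*$ in $C$.

**Lemma 2.** *For every region $C$, the set $\operatorname{sel}(C)$ is admissible.*

The next lemma shows that this choice can be recognized from a small amount of information about the parts it leaves.

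**Lemma 3.**

*(a) We have $\tau_{\varnothing,M}=0$ and $\tau_{U,M}(c)=\tau_{U,\partial U}(c_{\partial U})$. If $U,U',M$ are disjoint and $\partial U,\partial U'\subseteq M$, then $\tau_{U\cup U',M}=\tau_{U,M}*\tau_{U',M}$, where*

$$(s*t)(c)=\min_{g\sqsubseteq c}\ \bigl(2|c-g|+s(g)+t(g)\bigr).$$

*(b) Let $Z$ be an admissible subset of a region $C$, and put $W=\partial C$ and $M=W\cup Z$. From $W$, the ordered graph $G[M]$ and the type $\tau_{C\setminus Z,M}$, one can compute $\tau_{C,W}$ in time $2^{O(w)}$. If $|W|=K$, one can also decide in this time whether $Z=\operatorname{sel}(C)$.*

*(c) For a fixed set $M$, at most $2^{O(|M|^3)}$ functions occur as types, over all graphs and all sets $U$.*

### 3.3 Proof of the term-width theorem

**States.** Let $C$ be a region of a term graph $G_T$, and let $W=\partial C$. The *state* $\sigma$ of $C$ is the sketch of $(T,W)$ together with the image of $C$ in the quotient graph. The state determines $C\cap\mathbf X$. Quotient graphs have $O(wN)$ vertices, and the image of $C$ is a component left by deleting $W$. By Lemma 1(d), there are therefore $N^{O(w)}$ states.

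A *filling* $\alpha$ of $\sigma$ chooses a term or context for each piece inside $C$. For each state, fix once and for all a choice for the pieces outside $C$. By Lemma 1(a,b), every filling then gives a term of $S$ and a region in it with state $\sigma$, which we again call $C$. The graph of this term has treewidth at most $w$, so Section 3.2 applies.

The *type* of $\alpha$ is $\tau_{C,W}$. For an assignment $\mathbf a$ to $W\cap\mathbf X$, the *weight* $\omega(\alpha,\mathbf a)$ is the product of $\phi_u$ over the leaves $u$ such that $u$ or its variable lies in $C$, with $\mathbf a$ substituted. All these leaves and their variables lie in $C\cup W$. Hence the weight is a function of $C\cap\mathbf X$, and neither the weight nor the type depends on the pieces outside $C$.

We will build a node computing

$$F(\sigma,t,\mathbf a)=\bigoplus_{\text{fillings $\alpha$ of $\sigma$ with type $t$}}\omega(\alpha,\mathbf a)\tag{3}$$

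for each triple for which this sum is nonempty.

**Refinements.** A *refinement* $\pi$ of $\sigma$ is the sketch of $(T,W\cup Z)$, with $Z$ distinguished, for some filling of $\sigma$ and some admissible $Z\subseteq C$. Put $M=W\cup Z$, and let $D_1,\dots,D_m$ be the components of $C\setminus Z$. By Lemma 1(b), $\pi$ determines $\sigma$, the states $\sigma_1,\dots,\sigma_m$ of these components, and the ordered graph $G_T[M]$. Admissibility can be read from the quotient graph, and $|M|\le4w+5$. So all refinements can be listed in time $N^{O(w)}$.

There is a bijection

$$(\alpha,Z)\ \longleftrightarrow\ (\pi,\alpha_1,\dots,\alpha_m)\tag{4}$$

between fillings of $\sigma$ with an admissible subset, and refinements of $\sigma$ with a filling $\alpha_j$ of each $\sigma_j$. Indeed, by Lemma 1(a), a marked term with sketch $\pi$ is an independent choice for each piece of $\pi$. By Lemma 1(c), the pieces in $D_j$ are those filled by $\alpha_j$. Every other component of $G_T-M$ is also a component of $G_T-W$. By Lemma 1(c) again, the remaining pieces are exactly the pieces of $\sigma$ outside $C$, which we have fixed. This proves (4).

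Let the *height* of a state be the largest $|C|$ over its fillings. By (4), every filling of $\sigma_j$ extends to a filling of $\sigma$ with a strictly larger region. So $\sigma_j$ has smaller height than $\sigma$, and the dependencies between states are acyclic. We process the states in a topological order.

**Weights and types under (4).** A leaf and its variable are adjacent, so they cannot lie in two different components $D_j$. Each leaf counted in $\omega(\alpha,\mathbf a)$ is therefore either counted in exactly one $\alpha_j$, or lies in $M$ along with its variable, if it has one. Given an assignment $\mathbf b$ to $Z\cap\mathbf X$, the leaves of the second kind multiply to a constant $\kappa(\pi,\mathbf a,\mathbf b)$. Hence

$$\omega(\alpha,\mathbf a)=\bigoplus_{\mathbf b}\ [Z\cap\mathbf X=\mathbf b]\otimes\kappa(\pi,\mathbf a,\mathbf b)\otimes\bigotimes_{j=1}^m\omega(\alpha_j,\mathbf a_j).\tag{5}$$

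Here $\mathbf a_j$ is the restriction of $(\mathbf a,\mathbf b)$ to $\partial D_j\cap\mathbf X$, and the bracket is a product of univariate indicators.

Let $t_j$ be the type of $\alpha_j$, viewed as a function on $\{-1,0,1\}^M$. By Lemma 3(a), $s=\tau_{C\setminus Z,M}$ equals $0*t_1*\dots*t_m$, evaluated from left to right. By Lemma 3(b), the pair $(\pi,s)$ determines the type of $\alpha$. It also determines whether $Z=\operatorname{sel}(C)$. This follows from Lemma 3(b) if $|W|=K$, and from the order information in Lemma 1(b) if $|W|<K$. Say that $(\pi,s)$ *yields* $t$ if $Z=\operatorname{sel}(C)$ and $\alpha$ has type $t$.

**The circuit.** For each $\pi,\mathbf a,\mathbf b$, define $P_0(s)$ only for $s=0$, where it is the constant $1$. For $j=1,\dots,m$, put

$$P_j(s)=\bigoplus_{s'*t'=s}P_{j-1}(s')\otimes F(\sigma_j,t',\mathbf a_j).\tag{6}$$

Then put

$$F(\sigma,t,\mathbf a)=\bigoplus_{(\pi,s)\text{ yields }t}\ \bigoplus_{\mathbf b}\ [Z\cap\mathbf X=\mathbf b]\otimes\kappa(\pi,\mathbf a,\mathbf b)\otimes P_m(s),\tag{7}$$

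where $\pi$ ranges over the refinements of $\sigma$. The sums range over nodes already built, and a node with no summands is not created.

Assume inductively that (3) holds for the states $\sigma_j$. Then $P_m(s)$ is the sum of $\bigotimes_j\omega(\alpha_j,\mathbf a_j)$ over the tuples of fillings whose combined type is $s$. By (4) and (5), the right side of (7) is the sum of $\omega(\alpha,\mathbf a)$ over the pairs $(\alpha,Z)$ in which $\alpha$ has type $t$ and $Z=\operatorname{sel}(C)$ is admissible. By Lemma 2, each filling of type $t$ occurs in exactly one such pair. This proves (3).

By the same induction, $F(\sigma,t,\mathbf a)$ has scope $C\cap\mathbf X$, and $P_j(s)$ has scope $(D_1\cup\dots\cup D_j)\cap\mathbf X$. The sets $Z,D_1,\dots,D_m$ partition $C$. So every product in (6) and (7) is decomposable and every sum is complete.

Term graphs are connected, so the fillings of the states with $W=\varnothing$ are exactly the terms of $S$. Let $S'$ be the sum of the nodes of these states. It is complete and decomposable, and by (1) it computes $S$.

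**Running time.** There are $N^{O(w)}$ choices of $(\pi,\mathbf a,\mathbf b,j)$. By Lemma 3(c), each involves $2^{O(w^3)}$ pairs of types, and each operation on types takes time $2^{O(w)}$. Thus $S'$ is built within the stated time. The sum-product theorem sums $S'$ in time linear in its size: replace each indicator by $1$ and evaluate.

If $\oplus$ is idempotent, omit the types and sum over all refinements in (7). By (4), each filling is then counted once for every admissible subset. By Lemma 2 there is at least one, and repetitions do not change the sum. This takes time $N^{O(w)}$. ∎

**Unknown width.** If the construction with types is run with too small a value of $w$, then $\operatorname{sel}(C)$ may be inadmissible. Some terms may be lost, but none is counted twice. A loss can be detected by replacing every leaf of $S$ with the constant $1\in\mathbb N$ and comparing the values of $S$ and $S'$ at any point. When terms have polynomially many vertices, these numbers have polynomially many bits. In that case $w$ need not be given, since we can try $w=1,2,\dots$ until the counts agree.

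## 4. Limits of tractability

The algorithm of Theorem 1 only adds and multiplies semiring values and never inspects them. For such algorithms the exponent must grow linearly with $w$, with no complexity assumption.

**Theorem 2.** *For each fixed $w\ge2$ there are arbitrarily large SPFs over Boolean variables, of term width at most $w$ and with indeterminates as constants, that have the following property. Every straight-line program that computes their sum using $+$, $\times$ and positive rational constants has $\Omega\bigl((N/\log N)^{w-1}\bigr)$ operations. Each of these SPFs is a product of two decomposable ones.*

By Proposition 1, the sum-product theorem concerns term graphs in the class of forests. The next result determines which minor-closed classes can take the place of forests, assuming P ≠ NP.

**Theorem 3.** *Let $\mathcal G$ be a minor-closed class of graphs, and consider SPFs all of whose term graphs lie in $\mathcal G$. If $\mathcal G$ has bounded treewidth, they can be summed in polynomial time over every commutative semiring. Otherwise, summing them is NP-hard already over the Boolean semiring.*

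## 5. Applications to specific models

Theorem 1 gives $N^{O(w)}$ algorithms for satisfiability, constraint satisfaction and discrete min-sum optimization on circuits of term width $w$. For fixed $w$, it gives all marginals of a sum-product network in polynomial time. We now bound the term width of some familiar models.

### 5.1 Graphical models

Write a graphical model as one product of tables, each in the form $\bigoplus_{\mathbf c}\bigl(\psi(\mathbf c)\otimes\bigotimes_i[X_i=c_i]\bigr)$ with one product node for each entry.

**Corollary 1.** *A graphical model of treewidth $k$ has term width at most $k+2$.*

Junction-tree algorithms are faster in this case. The corollary shows that one parameter of the input circuit accounts for both low treewidth and decomposability.

### 5.2 Products of circuits

Consider a term of a complete, decomposable SPF over $\mathbf X$. Delete its subtrees with empty scope, bypass each vertex that has only one child, and identify each leaf with its variable. The result is a tree with leaf set $\mathbf X$, which we call a *shape* of the SPF. A structured circuit has a single shape, its vtree. A general one can have exponentially many.

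**Corollary 2.** *Let $S_0,\dots,S_r$ be complete, decomposable SPFs over $\mathbf X$, and let $k\ge1$. Suppose that for every choice of one shape from each $S_i$, the graph obtained by gluing the shapes at their leaves has treewidth at most $k$. Then $S_0\otimes\dots\otimes S_r$ has term width at most $k+1$. For fixed $k$, it can be made decomposable and summed in polynomial time.*

A shape is *contiguous* if the scope of each vertex is an interval of $X_1,\dots,X_n$. It is *linear* for an order of the variables if the scopes of its inner vertices are the suffixes of that order of length at least two. Its *depth* is the largest number of inner vertices on a path down from the root. Two orders are *separable* if some binary tree with leaf set $\mathbf X$ has only scopes that are intervals in both.

**Corollary 3.** *Let $S_0,\dots,S_r$ be complete, decomposable SPFs over $\mathbf X$. Their product has term width at most*

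*(a) $2r+2$, if all shapes are the same binary tree;*

*(b) $3r\Delta+2$, where $\Delta\ge2$, if all shapes are contiguous and each shape of $S_1,\dots,S_r$ has depth at most $\Delta$ or is linear for $X_1,\dots,X_n$;*

*(c) $8$, if $r=1$, every shape is linear for some order, and each order of $S_0$ is separable with each order of $S_1$.*

Part (a) recovers the tractability of products on a common vtree. Part (b) includes the product of a hidden Markov model and a context-free grammar.

Zhang et al. (2025) multiply two contiguous circuits with binary products when one of them is structured. In their Remark 4.8 they conjecture polynomial time for structured contiguous circuits of constant depth and unbounded fan-in. Part (b) proves this for any fixed number of circuits, and none of them needs to be structured. When the depth grows with $n$, their bound can be better where it applies, because of our factor $2^{O(w^3)}$.

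Part (c) covers pairs of read-once branching programs in which the variable order varies from path to path in both programs.

## 6. Conclusion

We showed that the sum-product theorem is the width-one case of a theorem that gives polynomial-time summation for every bounded term width and every commutative semiring. Among minor-closed conditions on term graphs, bounded treewidth is the exact boundary of tractability unless P = NP. We leave open whether the factor $2^{O(w^3)}$ can be removed when addition is not idempotent. We also do not know whether the theorem survives if the edges between sums and variables are omitted from the term graph, since our proof needs them for (2).

## References

Ahal, S. and Rabinovich, Y. On complexity of the subpattern problem. *SIAM J. Discrete Math.*, 2008.

Amarilli, A., Capelli, F., Monet, M., and Senellart, P. Connecting knowledge compilation classes and width parameters. *Theory Comput. Syst.*, 2020.

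Broadrick, O., Agarwal, S., Van den Broeck, G., and Bläser, M. The limits of tractable marginalization. *ICML*, 2025.

Chiang, D. and Riley, D. Factor graph grammars. *NeurIPS*, 2020.

Cygan, M., et al. *Parameterized Algorithms*. Springer, 2015.

Friesen, A. L. and Domingos, P. The sum-product theorem: A foundation for learning tractable models. *ICML*, 2016.

Garey, M. R., Johnson, D. S., and Stockmeyer, L. Some simplified NP-complete graph problems. *Theor. Comput. Sci.*, 1976.

Kratsch, S. and Wahlström, M. Representative sets and irrelevant vertices: New tools for kernelization. *J. ACM*, 2020.

Lokshtanov, D., Pilipczuk, M., Pilipczuk, M., and Saurabh, S. Fixed-parameter tractable canonization and isomorphism test for graphs of bounded treewidth. *SIAM J. Comput.*, 2017.

Madhusudan, P. and Parlato, G. The tree width of auxiliary storage. *POPL*, 2011.

Mason, J. H. On a class of matroids arising from paths in graphs. *Proc. London Math. Soc.*, 1972.

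Nelson, P. Almost all matroids are nonrepresentable. *Bull. London Math. Soc.*, 2018.

Pipatsrisawat, K. and Darwiche, A. New compilation languages based on structured decomposability. *AAAI*, 2008.

Robertson, N. and Seymour, P. D. Graph minors. V. Excluding a planar graph. *J. Combin. Theory B*, 1986.

Robertson, N. and Seymour, P. D. Graph minors. XIII. The disjoint paths problem. *J. Combin. Theory B*, 1995.

Savický, P. A probabilistic nonequivalence test for syntactic (1,+k)-branching programs. ECCC report, 1998.

Schnorr, C. P. A lower bound on the number of additions in monotone computations. *Theor. Comput. Sci.*, 1976.

Valiant, L. G., Skyum, S., Berkowitz, S., and Rackoff, C. Fast parallel computation of polynomials using few processors. *SIAM J. Comput.*, 1983.

Vergari, A., Choi, Y., Liu, A., Teso, S., and Van den Broeck, G. A compositional atlas of tractable circuit operations for probabilistic inference. *NeurIPS*, 2021.

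Wang, B., Mauá, D. D., Van den Broeck, G., and Choi, Y. A compositional atlas for algebraic circuits. *NeurIPS*, 2024.

Zhang, H., Wang, B., Arenas, M., and Van den Broeck, G. Restructuring tractable probabilistic circuits. *AISTATS*, 2025.

Zou, K., Wang, Y., Chang, Y., Wang, Y., and Kuželka, O. Exact counting and sampling of labeled graphs of bounded treewidth with MSO properties. arXiv:2612.00871, 2026.

## Appendix A. Proofs

**Proof of Lemma 1.** (a) Consider a slot of a vertex $u\in\overline M$, pointing to a node $v$. If no vertex of $\overline M$ lies below the slot, the subtree there is a piece and a term of $v$.

Otherwise, closure under least common ancestors gives a unique highest vertex $u'\in\overline M$ below the slot. If $u'$ is not a child of $u$, removing the subtree at $u'$ leaves a piece, which is a context from $v$ to the head of $u'$.

Every piece arises in one of these two ways. Replacing pieces by others with the same nodes gives a term and preserves the sketch. The sketch and the pieces together determine $(T,M)$.

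(b) The sketch records which vertices of $\overline M$ are adjacent and where each piece is attached. The variables adjacent to a vertex of $\overline M$ are given by its rule. Since excesses are non-negative, (2) shows that the variables adjacent to a piece form the support of $\delta(v)$ or of $\delta(v)-\delta(v')$. This determines the quotient graph.

If $M'\subseteq M$, then $\overline{M'}\subseteq\overline M$, and the smaller sketch can be read from the larger one. The first vertex of a piece is the child of a known vertex of $\overline M$ in a known slot, which gives the claim about order.

(c) We show that $\overline M\cap D=\overline{\partial D}\cap D$. One inclusion follows from $\partial D\subseteq M$. For the other, let $u\in\overline M\cap D$ be a non-root vertex. Since $u\notin M$, there are vertices of $M$ below two different slots of $u$. On the path from $u$ down to each of them, the first vertex outside $D$ lies in $\partial D$. These two vertices of $\partial D$ have least common ancestor $u$.

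For either marking, each piece is connected and avoids $\partial D$, so it lies inside $D$ or is disjoint from it. In both cases the pieces inside $D$ are the components of the subgraph of $T$ induced by its vertices in $D\setminus\overline M$.

(d) We have $|\overline M|\le2k+1$, so a sketch has a description of $O(k\log N)$ bits. A candidate description is a sketch exactly when:

- its root has the root of $S$ as its head;
- each unmarked non-root vertex has at least two children;
- siblings lie below distinct slots; and
- the head of each non-root vertex equals the node its slot points to if the vertex is recorded as a child in $T$, and is a proper descendant of that node otherwise.

These conditions can be checked in polynomial time. Degrees are at most $2^{|S|}$, so they and the quotient graph can also be computed in polynomial time. ∎

**Proof of Lemma 2.** If $|W|<K$, deleting one vertex of $C$ leaves components with at most $K$ neighbors. Now let $|W|=K$, and write $\tau=\tau_{C,W}$.

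We use the balanced separator lemma (Cygan et al., 2015, Section 7.6). For any vertex set $W$ in a graph of treewidth at most $w$, the vertices can be partitioned into sets $A,Y,B$ such that $|Y|\le w+1$, no edge joins $A$ to $B$, and each of $A,B$ contains at most $2|W|/3$ vertices of $W$. Color these sets $-1,0,1$. Since $\lfloor2K/3\rfloor=2w+2$, the restriction to $W$ is balanced. Therefore

$$|(c^*)^{-1}(0)|+\tau(c^*)\le w+1.\tag{8}$$

Call a coloring *optimal* if it attains $\tau(c^*)$. Every optimal $f$ has $f_W=c^*$. Otherwise $f_W$ would be a balanced vector with $j\ge1$ additional zeros and with $\tau(f_W)\le z(f)=\tau(c^*)-2j$, contradicting the choice of $c^*$.

The coloring condition says that values differ by at most one across each edge with an end in $C$. It is preserved by pointwise maximum and minimum, and

$$z(\max(f,f'))+z(\min(f,f'))=z(f)+z(f').$$

So the maximum of two optimal colorings is optimal. Hence $f^*$ is optimal, and $|\operatorname{sel}(C)|=\tau(c^*)\le w+1$.

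Each component $D$ of $C\setminus\operatorname{sel}(C)$ has a single nonzero color under $f^*$. Its neighbors are zeros of $f^*$ or vertices of $W$ with that color. By (8) and balance,

$$|\partial D|\le(w+1)+(2w+2)<K.$$

So $D$ is a region. Also $D\ne C$, which shows that $\operatorname{sel}(C)$ is nonempty. ∎

**Proof of Lemma 3.** (a) The first two identities are immediate from the definition. For the union, restrict a coloring $f$ that attains $\tau_{U\cup U',M}(c)$ to each part and take $g=f_M$. This gives $\tau_{U\cup U',M}\ge\tau_{U,M}*\tau_{U',M}$.

Conversely, let $g\sqsubseteq c$, and let $f$ and $f'$ attain $\tau_{U,M}(g)$ and $\tau_{U',M}(g)$. Combine them, giving a vertex of $M$ the color zero if either of them does. No edge joins $U$ to $U'$, and additional zeros create no conflict. The result is a coloring with cost at most $2|c-g|+\tau_{U,M}(g)+\tau_{U',M}(g)$.

(b) Let $s=\tau_{C\setminus Z,M}$. Call $g\in\{-1,0,1\}^M$ *proper* if no edge of $G[M]$ with an end in $Z$ joins $-1$ and $1$. Put

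$$E(g)=|g^{-1}(0)\cap Z|+s(g).$$

We make two observations.

(i) If $f$ is a coloring of $(C,W)$, then $f_M$ is proper and $E(f_M)$ is at most the number of zeros of $f$ in $C$.

(ii) Let $g$ be proper with $g_W\sqsubseteq c$, and let $f$ attain $s(g)$. Suppose that $f$ changes $j_Z$ entries of $g$ in $Z$ and $j_W$ entries in $W$. Then $f$ is a coloring of $(C,W)$, and its cost in the definition of $\tau_{C,W}(c)$ is

$$E(g)+2|c-g_W|-j_Z.$$

Indeed, a changed entry in $Z$ costs two in $s(g)$ and one in $\tau_{C,W}(c)$, while a changed entry in $W$ costs two in both.

Together these give

$$\tau_{C,W}(c)=\min\bigl\{E(g)+2|c-g_W|\ :\ g\text{ proper},\ g_W\sqsubseteq c\bigr\}.\tag{9}$$

Now let $|W|=K$. From (9) we can compute $c^*$. Let $\mathcal O$ be the set of proper $g$ with $g_W=c^*$ and $E(g)=\tau_{C,W}(c^*)$. We claim that $\mathcal O$ consists exactly of the restrictions to $M$ of the optimal colorings.

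Optimal colorings agree with $c^*$ on $W$, as shown in the proof of Lemma 2. So their restrictions lie in $\mathcal O$, by (i) and (9). Conversely, let $g\in\mathcal O$ and take $f$ as in (ii). Its cost is $\tau_{C,W}(c^*)-j_Z$, so $j_Z=0$ and $f$ is optimal. Then $f_W=c^*$, so $j_W=0$ and $f_M=g$. This proves the claim.

It follows that $f^*_M$ is the pointwise maximum of $\mathcal O$. Finally, $Z=\operatorname{sel}(C)$ if and only if $f^*$ vanishes on $Z$ and $|Z|=\tau_{C,W}(c^*)$. All of these computations enumerate vectors indexed by $M$, where $|M|\le4w+5$.

(c) Let $A=c^{-1}(-1)$ and $B=c^{-1}(1)$. Give weight one to each vertex of $U$ and weight two to each vertex of $A\cup B$. Then $\tau_{U,M}(c)$ is the least weight of a set that meets every $A$–$B$ path whose interior is nonempty and lies in $U$. To see this, note that the zeros of a coloring in $U\cup A\cup B$ form such a set. Conversely, given such a set, color it zero and keep $c$ on the rest of $M$. Color a remaining vertex of $U$ with $-1$ if it can still be reached from $A$ through $U$, and with $1$ otherwise.

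Build a digraph from $G[U]$ by orienting each edge both ways. For each $v\in M$, add two sources with arcs to the neighbors of $v$ in $U$, and two sinks with arcs from those neighbors. Let $A'$ be the sources belonging to $A$, and $B'$ the sinks belonging to $B$. A minimal $A'$–$B'$ vertex cut contains both or neither of two twin copies. By Menger's theorem, $\tau_{U,M}(c)$ is therefore the maximum number of vertex-disjoint $A'$–$B'$ paths.

For a set $Y$ of sources and sinks, let $\operatorname{rk}(Y)$ be the maximum number of vertex-disjoint paths from sources to $Y$, allowing paths of length zero. This is the rank function of a gammoid on $4|M|$ elements. If $Y_0$ is the set of sources outside $A'$, then, since sources have no incoming arcs,

$$\tau_{U,M}(c)=\operatorname{rk}(Y_0\cup B')-|Y_0|.$$

So the gammoid determines the type. Every gammoid is a representable matroid (Mason, 1972). For $p\ge12$, there are at most $2^{p^3/4}$ representable matroids on a given $p$-element set (Nelson, 2018, Theorem 1.1). Smaller ground sets can be padded with loops. ∎

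**Proof of Theorem 2.** We use the following theorem of Schnorr (1976). Let a polynomial have $L$ monomials, all with positive coefficients. Suppose that whenever one of its monomials divides the product of two of its monomials, it equals one of the two. Then every straight-line program that computes it with $+$, $\times$ and positive rational constants has at least $L-1$ additions.

We obtain such a polynomial from Reed–Solomon codes, as is standard. Put $\ell=w-1$ and $k=2\ell-1$, and let $q\ge\max(k,2)$ be a power of two. The Boolean variables encode a $k\times\ell$ matrix $A$ over $\mathbb F_q$. Let $\mathcal C\subseteq\mathbb F_q^k$ consist of the evaluations, at $k$ fixed distinct points, of the polynomials of degree less than $\ell$. With indeterminates $y_{i,a}$, define

$$S_0=\prod_{i=1}^{k}\ \sum_{a\in\mathbb F_q^\ell}y_{i,a}\,[\text{row }i=a],\qquad S_1=\prod_{j=1}^{\ell}\ \sum_{b\in\mathcal C}\,[\text{column }j=b].$$

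Each summand is a single product node, with one indicator leaf for each bit. Both SPFs are decomposable, and $S=S_0S_1$ has $N=\Theta(q^\ell\log q)$.

The children of each sum have equal degrees, so in a term graph only leaves are joined to variables. Delete the $\ell$ vertices at which the columns' summands are rooted. Each column leaf becomes pendant, and each variable has just one other neighbor, so what remains is a forest. The term width is thus at most $\ell+1=w$.

The sum of $S$ is $\sum_A\prod_i y_{i,A_i}$, where $A_i$ is the $i$th row and $A$ ranges over the $q^{\ell^2}$ matrices with all columns in $\mathcal C$. Suppose that the monomial of $A$ divides the product of those of $A'$ and $A''$. Then each of the $2\ell-1$ rows of $A$ agrees with the same row of $A'$ or of $A''$. So $A$ agrees with one of them in $\ell$ rows, and equals it by interpolation. Schnorr's theorem gives $q^{\ell^2}-1=\Omega\bigl((N/\log N)^{\ell}\bigr)$ additions. ∎

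**Proof of Theorem 3.** The first claim is Theorem 1. A minor-closed class of unbounded treewidth contains every planar graph (Robertson & Seymour, 1986). It therefore suffices to prove hardness for planar term graphs. We reduce from 3-colorability of connected planar graphs, which is NP-complete (Garey et al., 1976).

Let $H$ be a connected plane graph with at least one edge. Subdivide each edge $e$ by a vertex $p_e$. Join $p_e$ to $p_{e'}$ whenever $e$ and $e'$ are distinct and consecutive around a common endpoint, drawing the new edge along the corner between them. The resulting graph $H'$ is planar, and the new edges connect all the vertices $p_e$. Choose a rooted spanning tree of these vertices among the new edges.

Give each vertex $u$ of $H$ a variable $X_u\in\{1,2,3\}$. For $e=uv$, define

$$S_e=\bigvee_{a\ne b}\Bigl([X_u=a]\wedge[X_v=b]\wedge\bigwedge_{p_{e'}\text{ a child of }p_e}S_{e'}\Bigr),$$

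with one product node for each pair $(a,b)$ and with the nodes $S_{e'}$ shared. The SPF at the root has size linear in $H$, and it is satisfiable exactly when $H$ is 3-colorable.

The children of each sum have equal degrees. In a term graph, the product vertex for $e$ takes the place of $p_e$, the leaves subdivide its edges to $u$ and $v$, and the non-root sum vertices subdivide the edges of the spanning tree. So every term graph is a subdivision of a subgraph of $H'$ with one pendant vertex added, and is planar. ∎

**Proof of Corollary 1.** Deleting the root of a term graph leaves a subdivision of the incidence graph of tables and variables, with pendant vertices added. The incidence graph has treewidth at most $k+1$: for each table, attach a new bag containing the table and its scope to a bag containing that scope. Restoring the root adds at most one. ∎

**Proof of Corollary 2.** In a complete, decomposable SPF, the degree of a node is the indicator vector of its scope. So no sum is joined to a variable. Deleting the root from a term graph of the product leaves the glued shapes, with edges subdivided and pendant trees attached. This graph has treewidth at most $k$, and restoring the root adds at most one. Now apply Theorem 1. ∎

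**Proof of Corollary 3.** We bound the treewidth of the glued shapes and apply Corollary 2. We may assume $n\ge2$.

(a) Use the common tree as the decomposition tree. The bag of a vertex contains its copies and those of its parent, at most $2r+2$ vertices in all.

(b) Refine the shape of $S_0$ to a contiguous binary tree $B$. The original glued graph is a minor of the new one. Start from the decomposition indexed by $B$ in which each bag contains a vertex and its parent. For $1\le i<n$, let $Q_i$ be the path in $B$ from $X_i$ to $X_{i+1}$. By contiguity, each edge of $B$ lies on at most two of these paths, so each vertex lies on at most three.

Assign an interval of indices to each inner vertex $p$ of the other shapes. In a shape of depth at most $\Delta$, a vertex with scope $X_a,\dots,X_b$ receives $\{a,\dots,b-1\}$. In a linear shape, the vertex with scope $X_a,\dots,X_n$ receives $\{a-1,a\}\setminus\{0\}$. Add $p$ to every bag on $Q_i$, for each index $i$ it receives.

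Consecutive paths meet, so the bags containing $p$ are connected. Adjacent inner vertices share an index, and the parent of $X_i$ receives $i-1$ or $i$, so every edge is covered. Within one shape, each index goes to at most $\Delta$ vertices. Bags therefore have size at most $3r\Delta+2$.

(c) This is the usual decomposition for separable permutations (cf. Ahal & Rabinovich, 2008). Up to subdivision, the glued graph consists of two paths that list the variables in the two orders, with an edge joining the two copies of each variable.

Use the inner vertices of the binary tree that witnesses separability. The bag of a vertex contains the ends of its two children's intervals in both paths, at most eight vertices. An edge of either path is covered at the least common ancestor of its two variables. The edge between the two copies of a variable is covered at that variable's parent. An end of an interval is also an end of every subinterval containing it, so the bags containing any given vertex are connected. The treewidth is at most seven. ∎
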